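# Limits of local preprocessing for Steiner tree and maximum-weight connected subgraph problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduction techniques for the Steiner tree problem have been generalized to ever larger subgraphs. This article shows that no bound on their size suffices, and measures the loss from imposing one. It considers reductions that act inside a piece of an instance and are valid whatever surrounds the piece.

For every $r$ there is a non-terminal of degree three that a polynomial-time parity test deletes, although no sequence of valid replacements of subgraphs with at most $r$ boundary vertices derives this deletion. For pieces bounded by $k$ terminals, such sequences can be unable to get below $k^{k-r}(\log k)^{-O(k)}$ edges, while deleting vertices leaves $O(k^22^k)$. Both results hold for a wider class of exchange arguments. For that class and the rooted maximum-weight connected subgraph problem, the bound is tight up to a factor $(\log k)^{O(k)}$.

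Finally, every connected piece that contains a terminal and has $k$ boundary vertices is equivalent to a vertex-weighted piece with $3^k/2+O(k^2)$ vertices. This is optimal up to the additive term.

## 1 Introduction

Exact solvers for the *Steiner tree problem in graphs* (SPG) and the *maximum-weight connected subgraph problem* (MWCSP) depend on preprocessing. Rehfeldt and Koch [12] extended several classical tests from single vertices to connected vertex sets. They recommend small sets in practice, because the tests contain $\mathcal{NP}$-hard subproblems. This raises a basic question: can some stock of rules on small subgraphs, applied often enough and with auxiliary gadgets, reproduce every valid reduction?

The answer is no, and it rests on no complexity assumption. Section 2.2 defines *reductions of order $r$*, for $r\ge3$. They are closed under composition and include

- every valid replacement of a subgraph with at most $r$ boundary vertices, however large its interior, and
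- the elimination tests in Propositions 5 and 8 of [12], for vertex sets of any size.

The results are as follows.

1. A parity test that strengthens Proposition 5 of [12] is not of order $r$ for any $r$, even when it only deletes a vertex of degree three (Theorem 5). In particular, no finite set of rules is complete.
2. For connected pieces bounded by $k$ terminals, the size that reductions of order $r\le k$ can guarantee is $2^{(k-r)\log k\pm O(k\log\log k)}$. The lower bound holds for the SPG and the rooted MWCSP (Theorem 7), the upper bound for the latter (Theorem 9).
3. With no limit on the order, and for arbitrary boundaries, the corresponding number of vertices for connected rooted MWCSP pieces containing a terminal is $3^k/2\pm O(k^2)$ (Theorem 10).

All reductions considered use only the piece itself. Bound-based tests, which need information about the whole instance, are not covered.

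### 1.1 Notation

A *network* is a graph $(V,E)$, possibly with parallel edges, together with terminals $T\subseteq V$ and costs $c:V\cup E\to\mathbb R$ that are nonnegative on $E$. One seeks a cheapest connected subgraph containing $T\neq\emptyset$. In the SPG, vertices cost nothing and edges have positive cost. In the *rooted* MWCSP, edges cost nothing, $c(v)$ is the negated weight of $v$, and $T$ is the set of fixed vertices.

A *piece* $P$ is a network, possibly without terminals, with a *boundary* $B\subseteq V$. Its other vertices are *interior*. In a larger network containing $P$, all edges at interior vertices must belong to $P$. The *size* of $P$ is the number of its vertices and edges of nonzero cost.

A *partial solution* is a subgraph $S$ that contains all terminals of $P$ and whose components all meet $B$. Its *state* is the partition of $V_S\cap B$ by these components. Let $\pi$ be a partition of a nonempty set $U\subseteq B$. Then $S$ *completes* $\pi$ if $U\subseteq V_S$ and $S$ becomes connected when each class of $\pi$ is identified. The empty partition is completed only by the empty partial solution. Let $\operatorname{opt}(P,\pi)$ be the least cost of completing $\pi$, possibly $\infty$.

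Two pieces with the same boundary and the same boundary terminals are *equivalent* if their values $\operatorname{opt}(\cdot,\pi)$ differ by one constant, the *offset*, for all $\pi$. This is the usual notion of a valid reduction: exchanging the pieces shifts the optimum by the offset in every network that has a terminal outside the interior. Indeed, the outside part of a solution induces some $\pi$. Conversely, a nonempty $\pi$ can be imposed by attaching terminals with edges of negligible cost, and the empty one by a remote terminal.

We write $\rho\vee\pi$ for the finest common coarsening of two partitions and $\mathbf 1$ for the partition with one class. Logarithms are binary. The following result of Bodlaender, Cygan, Kratsch and Nederlof will be used. It depends only on the order of the costs.

**Lemma 1** ([2]). *Every list of partitions of a nonempty finite set $U$, each with a real cost, has a sublist of at most $2^{|U|-1}$ entries with the following property. For every partition $\pi$ of $U$, the least cost of an entry $\rho$ with $\rho\vee\pi=\mathbf 1$ is the same in both lists.*

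## 2 Preprocessing for Steiner tree problems in graphs

Alternative-based tests for the SPG are mostly built on the bottleneck Steiner distance [4]; see [10, 12, 13] for extensions, and [11] for reductions at small terminal separators. I know of no earlier limit on what arbitrary compositions of valid rules can achieve. The closest result in spirit is that of Kluk and Nederlof [7], who bound the size of tropical circuits for connectivity problems on graphs of small pathwidth. That model differs from the present one, in which a single rule may perform any computation.

### 2.1 A bottleneck distance for vertex sets

The bottleneck Steiner distance $s(u,v)$ is the least $\lambda$ for which some $u$–$v$ path is cut by its terminals into subpaths of length at most $\lambda$. Let $W$ be a connected set of non-terminals. For a set $\Delta$ of neighbours of $W$, let $\operatorname{smt}_W(\Delta)$ be the least cost of a tree that spans $\Delta$ and uses only edges incident to $W$, with all vertices in $W\cup\Delta$. Let $\operatorname{mst}_s(\Delta)$ be the weight of a minimum spanning tree on $\Delta$ under $s$. Proposition 5 of [12] deletes $W$ if

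$$\operatorname{mst}_s(\Delta)<\operatorname{smt}_W(\Delta)\quad\text{for all such }\Delta\text{ with }|\Delta|\ge2. \tag{1}$$

The left side can be lowered by means of exterior algebra, as in the theory of representative families [6, 9]. Let $|\Delta|=j+1$ and $Y=T\cup\Delta$. For a forest $H$ formed by $j$ pairs from $Y$, put

$$\langle H\rangle:=\bigwedge_{uv\in H}(u+v)\ \in\ \Lambda^j\big(\mathbb F_2^{\,Y}\big).$$

This vector depends only on the vertex sets of the components of $H$. Write $\langle\Delta\rangle$ for its value on any spanning tree of $\Delta$. The *price* of $H$ is the sum, over its components, of the cost of a minimum Steiner tree for their vertices. Define $\beta(\Delta)$ as the least $\lambda$ such that $\langle\Delta\rangle$ is a sum of vectors $\langle H\rangle$ of price at most $\lambda$. For fixed $j$, it can be computed in polynomial time by enumerating the forests and applying Gaussian elimination.

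**Proposition 2** (parity test). *It holds that $\beta(\Delta)\le\operatorname{mst}_s(\Delta)$. If $\beta(\Delta)<\operatorname{smt}_W(\Delta)$ for every set $\Delta$ of at least two neighbours of $W$, then no minimum Steiner tree meets $W$.*

*Proof.* For each edge $uv$ of a minimum spanning tree on $\Delta$, write $u+v$ as a sum of terms $x+y$ with $x,y\in Y$ at distance at most $s(u,v)$. Expanding the wedge product proves the inequality.

Suppose that a minimum Steiner tree $S$ meets $W$. Let $K$ be a component of $S[W]$, and let $\Delta$ be the set of its neighbours in $S$. Optimality gives $|\Delta|\ge2$. Removing $K$ saves at least $\operatorname{smt}_W(\Delta)$ and leaves one component for each vertex of $\Delta$.

Map each vertex of $Y$ to the vertex of $\Delta$ in its component. The induced linear map on $\Lambda^j$ fixes $\langle\Delta\rangle\ne0$. Hence it is nonzero on some $\langle H\rangle$ of price at most $\beta(\Delta)$. The image of $H$ is then a spanning tree of $\Delta$. So the Steiner trees for the components of $H$ reconnect $S-K$ for less than was saved, a contradiction. □

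### 2.2 Reductions of bounded order

In this subsection $P$ is any piece whose boundary $B\neq\emptyset$ consists of terminals, so that states are partitions of $B$. Let $r\ge3$.

An exchange argument inspects a few components of a solution and asks how the rest of the solution joins them. The idea is to confront such arguments with surroundings that look real whenever only $r$ components are inspected. It is modelled on the consistent families of partial assignments used for resolution width [1].

An *$r$-window* is a partition $F$ of $B$ together with a nonempty set $X$ of at most $r$ of its classes. For a partition $\rho$ of $X$, let $F[\rho]$ arise from $F$ by merging classes according to $\rho$. A family $\mathcal C$ of partitions of $B$ is an ***$r$-context*** if the following holds for every $r$-window and every $\rho$ with $F[\rho]\in\mathcal C$: there is a partition $\pi$ of $X$ with

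$$\rho\vee\pi=\mathbf 1,\qquad\text{and}\qquad \rho'\vee\pi=\mathbf 1\ \Rightarrow\ F[\rho']\in\mathcal C\quad\text{for all }\rho'. \tag{2}$$

Windows with two classes show that $\mathcal C$ is closed under coarsening.

Let $\operatorname{val}(P,\mathcal C)$ be the least cost of a partial solution with state in $\mathcal C$. Two pieces are ***$r$-equivalent*** if their values differ by one constant for all $r$-contexts. A ***reduction of order $r$*** replaces a piece by an $r$-equivalent one. Compositions of such reductions again have order $r$.

For each partition $\pi_0$ of $B$, the family $\{\tau:\tau\vee\pi_0=\mathbf 1\}$ is an $r$-context: in (2), take the partition of $X$ induced by $F\vee\pi_0$. Thus $r$-equivalent pieces are equivalent.

**Lemma 3.** *Let $\mathcal C$ be an $r$-context. Let $R$ and $S_0$ be edge-disjoint graphs with $B\subseteq V_R$ and $V_R\cap V_{S_0}=U$, where $1\le|U|\le r$. Suppose that all components of $R\cup S_0$ meet $B$ and that its state is in $\mathcal C$. Then there is a partition $\pi$ of $U$ such that*

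1. *$S_0$ becomes connected when the classes of $\pi$ are identified;*
2. *if a graph $S_1$ with $V_R\cap V_{S_1}=U$ also becomes connected, then all components of $R\cup S_1$ meet $B$ and its state is in $\mathcal C$.*

*Proof.* Every component of $R$ meets $B$ or $U$. Let $F$ be the partition of $B$ by the components of $R$, and let $X$ consist of the classes whose components meet $U$. Since $U$ is joined to $B$ in $R\cup S_0$, we have $1\le|X|\le r$.

For any $S_1$ with $V_R\cap V_{S_1}=U$, the components of $R\cup S_1$ induce on $B$ a partition $F[\rho(S_1)]$. Choose $\pi'$ by (2) for $\rho(S_0)$. Put two vertices of $U$ into the same class of $\pi$ if they lie in the same component of $R$, or in components whose classes are together in $\pi'$.

Identifications of the second kind involve only components that meet $B$. Hence $S_1$ becomes connected under $\pi$ exactly when all components of $R\cup S_1$ meet $B$ and $\rho(S_1)\vee\pi'=\mathbf 1$. Both claims now follow from (2). □

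**Proposition 4.** *The following operations on $P$ have order $r$.*

- *(a) Replacing a piece $Q$ of $P$ by any equivalent piece, provided that $Q$ has at most $r$ boundary vertices and no vertex of $B$ is interior to $Q$.*
- *(b) Passing to a piece $P'$ such that, up to an offset, each partial solution of either piece is matched in the other by one that costs no more and has the same or a coarser state.*
- *(c) In an SPG piece, deleting a set $W$ of interior non-terminals that satisfies (1), with distances taken in $P$.*

*Proof.* (a) Let $S$ attain $\operatorname{val}(P,\mathcal C)$. If $S$ avoids the boundary of $Q$, it avoids $Q$. Then neither $Q$ nor its replacement has a terminal, the offset is zero, and $S$ survives.

Otherwise apply Lemma 3 with $S_0=S\cap Q$, where $R$ arises from $S$ by deleting the edges and interior vertices of $Q$. The replacement has a partial solution $S_1$ that completes the resulting $\pi$ and, up to the offset, costs no more than $S_0$. Then $R\cup S_1$ has its state in $\mathcal C$. The reverse inequality is symmetric.

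(b) Contexts are closed under coarsening.

(c) Suppose that a partial solution $S$ attaining $\operatorname{val}(P,\mathcal C)$ meets $W$. It is a forest. As before, take a component $K$ of $S[W]$ with neighbours $\Delta$ in $S$, where $|\Delta|\ge2$ by optimality. Replace $K$ by virtual edges that form a minimum spanning tree on $\Delta$ under $s$. The state is unchanged.

Treat the virtual edges in turn. For an edge $uv$, let $u=p_0,p_1,\dots,p_\ell=v$ be the ends and the intermediate terminals of a path attaining $s(u,v)$. Suppose the edge is currently $p_iv$ with $i<\ell-1$. Apply Lemma 3 with $U=\{p_i,p_{i+1},v\}$, where $S_0$ is this edge plus the isolated vertex $p_{i+1}$. The partition $\pi$ has either one class, or two classes that separate $p_i$ from $v$. So the edge can be exchanged for $p_ip_{i+1}$ or for $p_{i+1}v$.

Repeating this ends with an edge between consecutive vertices $p_i,p_{i+1}$. Replace it by the corresponding subpath, of length at most $s(u,v)$. After all virtual edges have been treated, the state is still in $\mathcal C$, and by (1) the cost has dropped. This is a contradiction. □

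Part (b) covers the contraction of a cost-free edge between two terminals that are not both in $B$. It also covers Proposition 8 of [12] for interior sets $W$: there the vertices of $W$ are exchanged for a connected set that dominates their neighbours and costs no more.

### 2.3 A vertex that no reduction of bounded order removes

The next construction combines the argument behind Sperner's lemma with the fact that a complete graph of odd order has no perfect matching.

**Theorem 5.** *For every $r\ge3$ there is an SPG piece $P$ with $O(r^2)$ vertices and a boundary of terminals, whose interior consists of pairwise non-adjacent non-terminals of degree three, with the following property. The parity test deletes an interior vertex $w$ in every SPG that contains $P$, so $P$ and $P-w$ are equivalent. But they are not $r$-equivalent.*

*Proof.* **Construction.** Let $N=2r+9$. The boundary contains terminals $t_0,t_1,t_2$, and two terminals $x_e,y_e$ for every edge $e$ of the complete graph $K_N$. For a vertex $v$ of $K_N$ with incident edges $e_1,\dots,e_{N-1}$, consider the cyclic sequence

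$$t_0,x_{e_1},y_{e_1},\ t_0,x_{e_2},y_{e_2},\ \dots,\ t_0,x_{e_{N-1}},y_{e_{N-1}},\ t_0,t_2,t_1 .$$

Denote its entries by $z_{0,j}$, $j\in\mathbb Z_{3N}$. Add boundary terminals $z_{1,j}$, $z_{2,j}$ and $z_*$ that are private to $v$. The *disc* of $v$ consists of the triples

$$\{z_{i,j},z_{i,j+1},z_{i+1,j}\},\qquad \{z_{i,j+1},z_{i+1,j},z_{i+1,j+1}\},\qquad \{z_{2,j},z_{2,j+1},z_*\}$$

for $i\in\{0,1\}$ and all $j$. For each triple of each disc, add a non-terminal joined to its three members by edges of cost 4. Finally, join a non-terminal $w$ to $t_0,t_1,t_2$ by edges of cost 5.

**The parity test deletes $w$.** For a triple, $\langle\{x,y,z\}\rangle=x\wedge y+y\wedge z+x\wedge z$. In the sum over the disc of $v$ the inner pairs cancel, leaving

$$\sum_j z_{0,j}\wedge z_{0,j+1}=\langle\{t_0,t_1,t_2\}\rangle+\sum_{e\ni v}\langle\{t_0,x_e,y_e\}\rangle .$$

Every $e$ has two ends and $N$ is odd. So the sum over all discs is $\langle\{t_0,t_1,t_2\}\rangle$, and $\beta(\{t_0,t_1,t_2\})\le12<15$. Each pair from $\{t_0,t_1,t_2\}$ lies in a triple of a disc, so its $\beta$-value is at most $8<10$. Hence Proposition 2 applies to $W=\{w\}$.

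**Partial colourings.** Each matching $\mu$ of $K_N$ colours some terminals with elements of $\mathbb Z_3$. The terminal $t_i$ gets colour $i$. If $e$ has an end covered by $\mu$, then $(x_e,y_e)$ gets $(1,2)$ when $e\in\mu$, and $(0,0)$ otherwise.

Let $v$ be covered by $e\in\mu$. Define heights $h(j)$ along its cyclic sequence as follows: $0$ before $x_e$; then $1,2$ at $x_e,y_e$; then $3$ up to the last $t_0$; and $2,1$ at $t_2,t_1$. Cyclically consecutive heights differ by at most one, and $h(j)\bmod 3$ is the colour of $z_{0,j}$. Give $z_{i,j}$ the height $\min\{h(j),3-i\}$ and $z_*$ the height $0$, and colour by height modulo 3.

Within a triple the heights differ by at most one, so it has at most two colours. Every triple contains a private terminal, which is coloured only if its disc belongs to a covered vertex. Therefore no triple of a disc ever shows three colours.

Enlarging $\mu$ extends its colouring. Moreover, any given terminal becomes coloured once a suitable single vertex of $K_N$ is covered.

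**The context.** Say that a partition $\tau$ of $B$ *joins the colours of $\mu$* if the pairs of coloured terminals that lie in a common class of $\tau$ connect the three colours. Let $\mathcal C$ consist of all $\tau$ that join the colours of some matching.

To verify (2), let $F[\rho]\in\mathcal C$ for a window $(F,X)$. Two pairs of terminals witness this, so a matching with at most four edges suffices. Since $N=2(r+4)+1$, it can be enlarged by at most $r$ edges to a matching $\mu$ that colours a member of every class in $X$.

Let $\sim$ be the equivalence relation on colours generated by the coloured pairs within classes of $F$. If $\sim$ has one class, then $F$ and all its coarsenings are in $\mathcal C$, and $\pi=\mathbf 1$ works. Otherwise each member of $X$ determines one $\sim$-class, and $F[\rho']$ joins the colours of $\mu$ exactly when the merges of $\rho'$ connect all $\sim$-classes. As $\rho$ does so, every $\sim$-class occurs on $X$. Grouping $X$ by $\sim$-classes gives a partition $\pi$ satisfying (2).

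**Comparison.** The star at $w$ shows that $\operatorname{val}(P,\mathcal C)\le15$. A partial solution of $P-w$ of cost less than 16 has at most three edges. Its state has at most one class that is not a singleton, and that class lies within a triple of a disc. Such a state is not in $\mathcal C$. Hence $\operatorname{val}(P-w,\mathcal C)\ge16$. But both pieces have value 0 in the context of all partitions, so no common offset exists. □

By Proposition 4, no sequence of the operations (a)–(c) leads from $P$ to $P-w$, even if it passes through much larger pieces. A finite set of rules on fixed graphs, with arbitrary conditions on the costs, falls under (a) for some $r$. It therefore cannot derive all valid reductions.

### 2.4 How much is missed

Lower bounds on size come from counting parameters, as is customary for mimicking networks.

**Lemma 6.** *Let $J$ be a finite set of contexts, or of boundary partitions. Let pieces $P_\omega$, for $\omega$ in a nonempty open subset of $\mathbb R^J$, have the value $\gamma_j+\omega_j$ at $j\in J$, where the $\gamma_j$ are constants. Then for some rational $\omega$, every piece that has the same values on $J$ up to an offset has size at least $|J|-1$.*

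*Proof.* Each value of a piece is a sum of some of its costs. So for a piece of size $d$, the vector of values plus an offset lies in a subspace spanned by $d+1$ vectors from $\{0,1\}^J$. There are finitely many such subspaces, and for $d\le|J|-2$ they are proper. Choose $\omega$ so that $\gamma+\omega$ avoids all of them. □

The contexts below reject a family of mutually distant partitions, much as Knuth [8] builds matroids from codes.

**Theorem 7.** *For all sufficiently large $k$ and all $3\le r\le k$, there is a connected SPG piece $P$ with integer costs and a boundary of $k$ terminals such that*

1. *deleting non-terminals from $P$ yields an equivalent piece with $O(k^22^k)$ edges;*
2. *every piece that is $r$-equivalent to $P$ has size at least $k^{k-r}(\log k)^{-O(k)}$.*

*Proof.* **A family of distant partitions.** Let $q=\lceil k/\log k\rceil$ and $m=k-q$. The boundary consists of $a_1,\dots,a_m$ and the *hubs* $h_1,\dots,h_q$. Identify a map $f:\{1,\dots,m\}\to\{1,\dots,q\}$ with the edge set $\{a_ih_{f(i)}\}$. Let $\tau_f$ be the partition into its $q$ components.

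Consider only maps whose fibres are as equal in size as possible. There are at least $q^m/(m+1)^q$ of them, since the balanced multinomial coefficient is the largest. Their classes have at most $b=\log k+2$ elements.

Say that $f$ and $g$ *conflict* if $\tau_f=F[\rho]$ and $\tau_g=F[\rho']$ in one $r$-window. Given $f$, there are at most $b^k$ refinements $F$ of $\tau_f$. Every class of $F$ without a hub belongs to the window, and $g$ is determined by assigning a hub to each of these classes. So $f$ conflicts with at most $b^kq^r$ maps. Greedy selection gives a nonempty family $\mathcal A$ in which no two distinct maps conflict, with

$$|\mathcal A|\ \ge\ \frac{q^{m-r}}{(m+1)^q\,b^k}\ \ge\ k^{k-r}(\log k)^{-O(k)}. \tag{3}$$

**The contexts.** For $f\in\mathcal A$, let $\mathcal C_f$ consist of all partitions with at most $q$ classes, except the $\tau_g$ with $g\in\mathcal A\setminus\{f\}$. To verify (2), let $F[\rho]\in\mathcal C_f$. Pick one member of $X$ from each class of $\rho$. Let $\pi$ have these members as one class and all other members of $X$ as singletons. Then $\rho\vee\pi=\mathbf 1$.

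If $\rho$ performs $j$ merges, then $\pi$ has $j+1$ classes. So every $\rho'$ with $\rho'\vee\pi=\mathbf 1$ performs at least $j$ merges, and $F[\rho']$ has no more classes than $F[\rho]$. This proves (2) unless $F[\rho]$ has exactly $q$ classes and some $F[\rho_0]$ is one of the excluded $\tau_g$.

In that case $\rho_0$ is unique, because there are no conflicts. It differs from $\rho$ and also performs $j$ merges. Hence it joins two members of $X$ that lie in different classes of $\rho$. Include these two among the members picked. Then one merge of $\rho_0$ takes place inside a class of $\pi$, so $\rho_0\vee\pi\ne\mathbf 1$. Thus $\mathcal C_f$ is an $r$-context.

**The piece.** Let $L=2mq+1$ and $\omega\in(0,1)^{\mathcal A}$.

- For every pair $(i,j)$, add an interior terminal $t_{ij}$ and a non-terminal $y_{ij}$. Join $y_{ij}$ to $a_i$ and to $h_j$ at cost 1 each, and to $t_{ij}$ at cost $L$.
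- For every $f\in\mathcal A$, add a non-terminal $z_f$. Join it to $h_1$ at cost $2k+\omega_f$, and to every $t_{ij}$ with $j\ne f(i)$ at cost $L$.

Fix a nonempty context $\mathcal C$. Taking all edges at all $y_{ij}$ gives the state $\mathbf 1$ at cost $mqL+2mq<(mq+1)L$. So every $t_{ij}$ is a leaf of an optimal partial solution. The state is therefore determined by the set $H$ of pairs $a_ih_j$ for which both unit edges at $y_{ij}$ are used. By optimality $H$ is a forest.

Let $Z$ be the set of maps $f$ with $z_f$ in the solution. Let $D$ be the set of pairs $a_ih_j$ for which $t_{ij}$ is adjacent to none of these $z_f$. Each pair in $H$ needs two unit edges and each pair in $D\setminus H$ needs one. The least cost for given $Z$ and $H$ is thus

$$mqL+\sum_{f\in Z}(2k+\omega_f)+|H|+|H\cup D| .$$

Apart from $mqL+|H|$, this is less than $4k$ for $|Z|=1$ and at least $4k$ for $|Z|\ge2$. For $Z=\emptyset$ it is $mq$, which exceeds $4k$ for large $k$. Hence exactly one $z_f$ is used, and $D=f$. With $\gamma=mqL+2k+m$ we obtain

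$$\operatorname{val}(P,\mathcal C)=\gamma+\min\big\{\omega_f+|H|+|H\setminus f|\big\}, \tag{4}$$

where the minimum runs over $f\in\mathcal A$ and the forests $H$ whose partition is in $\mathcal C$. Formula (4) remains true for every nonempty subfamily of $\mathcal A$.

**First claim.** Apply Lemma 1 to the list of all pairs $(f,H)$, each with the partition of $H$ and the cost from (4). At most $2^{k-1}$ maps occur in the sublist. Deleting all other vertices $z_f$ preserves every $\operatorname{opt}(P,\pi)$ and leaves $O(k^22^k)$ edges.

**Second claim.** In the context $\mathcal C_f$, an admissible forest has at least $m$ edges. The expression $|H|+|H\setminus g|$ equals $m$ only for $H=g$, and this forest is admissible only if $g=f$. Hence $\operatorname{val}(P,\mathcal C_f)=\gamma+m+\omega_f$.

By Lemma 6, for a suitable rational $\omega$ every $r$-equivalent piece has size at least $|\mathcal A|-1$. Its size is also positive, since its values are not all equal. Now use (3), and scale the costs to integers. □

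The piece itself has $O(k^2|\mathcal A|)$ edges. So reductions of order $r$ shrink it by at most a factor $O(k^2)$. Yet for $r\le(1-\varepsilon)k$ with fixed $\varepsilon>0$, all but a $k^{-\Omega(k)}$ fraction of its vertices can be deleted.

## 3 Preprocessing for maximum-weight connected subgraph problems

Subdividing each edge by a vertex that carries its cost turns an SPG piece into a rooted MWCSP piece with the same values in all contexts. So the lower bounds of Theorems 5 and 7 carry over, and the size bound becomes a bound on the number of vertices. This section proves matching upper bounds.

El-Kebir and Klau [5] replace parts of an MWCSP instance that are attached at one or two vertices by gadgets. Protrusion replacement [3] allows larger boundaries, but relies on there being finitely many boundary behaviours, which fails for real weights. The construction below instead realizes any list of states directly.

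### 3.1 Realizing a list of states

The *interior cost* of a partial solution is its cost without that of its boundary vertices.

**Lemma 8.** *Let $B$ be a set of $k$ vertices with given costs and terminals. For $i=1,\dots,d$, where $d\ge1$, let $\sigma_i$ be a partition of a nonempty set $U_i\subseteq B$ and let $w_i\in\mathbb R$. For every sufficiently large $M$ there is a rooted MWCSP piece with boundary $B$, interior terminals, and $d+(k+1)^2$ vertices, which has subgraphs $S_1,\dots,S_d$ with the following properties.*

1. *$S_i$ contains all interior terminals, its components meet $B$ in the classes of $\sigma_i$, and its interior cost is $4kM+w_i$.*
2. *Every partial solution of cost at most $(4k+\frac12)M$ becomes some $S_i$ plus isolated boundary vertices when all edges between its vertices are added.*

*Proof.* For each set $e$ of one or two boundary vertices, add a cost-free terminal $t_e$ and a vertex $x_e$ of cost $M$. Join $x_e$ to $t_e$ and to the members of $e$. Add one more cost-free terminal $t_*$.

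Let $I_i$ consist of the one-element subsets of $U_i$ and the edges of a forest whose components are the classes of $\sigma_i$. Then $|I_i|\le2k-1$. Add a vertex $z_i$ of cost $w_i+(4k-|I_i|)M$. Join it to $t_*$, to one vertex of $U_i$, and to every $t_e$ with $e\notin I_i$. Let $S_i$ be induced by $U_i$, $z_i$, the $x_e$ with $e\in I_i$, and all interior terminals. Property 1 is immediate.

A partial solution contains some $z_i$, because of $t_*$. Two or more of these vertices cost at least $(4k+2)M-O(1)$, where the error term does not depend on $M$. If only $z_i$ is used, then all $x_e$ with $e\in I_i$ are needed, and any further $x_e$ raises the cost to $(4k+1)M-O(1)$. In the remaining case, for each $u\in U_i$ the vertices $t_{\{u\}}$ and $x_{\{u\}}$ can reach $B$ only through $u$. So $U_i$ is contained in the solution, and property 2 follows. □

### 3.2 The power of reductions of order $r$

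**Theorem 9.** *Let $3\le r\le k$. Every connected piece whose boundary consists of $k$ terminals is $r$-equivalent to a rooted MWCSP piece with at most $4^kk^{k-r}+(k+1)^2$ vertices.*

*Proof.* List the states that occur in the piece, each with its least interior cost. Keep all states with more than $r$ classes. For each partition $F$ of $B$ with exactly $r$ classes, regard the states that coarsen $F$ as partitions of its $r$ classes. Keep the at most $2^{r-1}$ of them selected by Lemma 1.

There are at most $\binom kj k^{k-j}$ partitions with $j$ classes: choose the least elements of the classes, then assign the other elements. Hence at most $2^{r-1}2^kk^{k-r}\le4^kk^{k-r}$ states are kept.

Let $\mathcal C$ be a nonempty $r$-context. It contains $\mathbf 1$, so by connectedness it has a cheapest occurring state $\tau$. If $\tau$ has more than $r$ classes, it was kept. Otherwise $\tau=F[\rho]$ for some $F$ with exactly $r$ classes, all of which form the window. Take $\pi$ from (2). Lemma 1 provides a kept state $F[\rho']$ that costs no more and satisfies $\rho'\vee\pi=\mathbf 1$. This state is in $\mathcal C$.

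So the kept states give the correct value in every $r$-context. Lemma 8 realizes them with offset $4kM$. □

### 3.3 Optimal replacement

Now the boundary may contain non-terminals, and the order is not limited.

**Theorem 10.** *Every connected piece that contains a terminal and has $k\ge1$ boundary vertices is equivalent to a rooted MWCSP piece with at most $\frac{3^k-1}{2}+(k+1)^2$ vertices. Some connected rooted MWCSP piece of this kind is equivalent to no piece of size less than $\frac{3^k-1}{2}-1$.*

*Proof.* **Upper bound.** For each nonempty $U\subseteq B$, apply Lemma 1 to the occurring states on $U$ with their least interior costs. At most $\sum_U2^{|U|-1}=(3^k-1)/2$ states remain.

Suppose that a partial solution with boundary vertices $U$ completes a nonempty $\pi$. Extend $\pi$ to $U$ by singletons. Lemma 1 gives a remaining state on the same set $U$ that also completes $\pi$ and costs no more. By connectedness, every nonempty $\pi$ can be completed.

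Now apply Lemma 8, keeping the costs of the boundary vertices. Each $S_i$ with isolated boundary vertices corresponds to a partial solution of the original piece with the same state and cost $4kM$ less. So all values shift by $4kM$. The empty partition has value $\infty$ in both pieces.

**Lower bound.** Let $B$ be an ordered set of non-terminals, each of cost $(k+1)^2$. Consider the $(3^k-1)/2$ pairs $(U,A)$ with $\emptyset\ne U\subseteq B$ and $A\subseteq U\setminus\{\min U\}$. Define two partitions of $U$:

- $\sigma_{U,A}$ has the class $A\cup\{\min U\}$ and otherwise singletons;
- $\pi_{U,A}$ has the class $U\setminus A$ and otherwise singletons.

Then $\sigma_{U,A'}\vee\pi_{U,A}=\mathbf 1$ if and only if $A\subseteq A'$. Apply Lemma 8 to the states $\sigma_{U,A}$ with

$$w_{U,A}=-(k+1)|U|+|A|+\omega_{U,A},\qquad \omega_{U,A}\in(0,1).$$

The resulting piece is connected. The cheapest way to complete $\pi_{U,A}$ is by $\sigma_{U,A}$, for the following reasons. A state on $U'\not\subseteq U$ pays $(k+1)^2$ for an additional boundary vertex, which outweighs any gain. A state on $U'\subsetneq U$ has larger $w$. A state on $U$ itself needs $A'\supseteq A$, and $A'=A$ is cheapest.

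Hence the value at $\pi_{U,A}$ is a constant plus $\omega_{U,A}$, and Lemma 6 applies. □

## 4 Conclusion and outlook

For reductions that must hold in all surroundings, rules with bounded boundary are incomplete, and adding Propositions 5 and 8 of [12] does not close the gap. For rooted MWCSP pieces bounded by $k$ terminals, each additional component that an argument may inspect is worth a factor of about $k$ in the attainable size. In the examples given here, linear algebra finds the deletions that exchange arguments miss. The parity test is one way to use it, and it takes polynomial time for sets $W$ with a bounded number of neighbours. No computational experiments were made, so its practical value is open.

Theorem 9 concerns the whole class of reductions of order $r$. It is not shown that its bound can be reached by the operations in Proposition 4(a) alone. The orders of the techniques in [10, 13] and in Propositions 9 and 10 of [12] have not been determined here. It would also be interesting to know whether Theorem 5 holds for planar pieces.
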